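# Iterates of the Nonmonotone Minimum-Norm Gauss-Newton Method Can Follow Any Polynomial Flow on a Sphere of Minimizers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lampariello and Sciandrone proved that, on a compact level set, their nonmonotone Gauss-Newton method has vanishing steps and only stationary limit points. We show that convergence of the iterates cannot be added to these conclusions, even for polynomial residuals with quadratic growth. Given $n\ge3$ and a polynomial vector field on the equator of the unit sphere of $R^n$, we construct a polynomial nonzero-residual problem whose global minimizers form that sphere. From an open set of starting points, the method takes unit stepsizes, decreases the objective function, and is asymptotic to an orbit of the field. The limit set can thus be a circle, a torus, or, for the original implementation and a suitable starting point, the limit set of any prescribed orbit. The regularization matrices are assumed to be multiples of the identity comparable to the gradient norm. A second construction, without quadratic growth, allows any diagonal matrices of that size, satisfies the Armijo condition, and works with any exponent greater than two in the acceptance rule. For monotonically accepted unit steps, neither range of exponents can be extended downward.

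**Key Words.** Gauss-Newton method, nonlinear least-squares problems, minimum norm solution, nonmonotone line search, Łojasiewicz inequality, limit sets.

## 1. Introduction

This paper concerns the problem

$$\min_{x\in R^n} f(x)=(1/2)\|r(x)\|^2,$$

where $r:R^n\to R^m$, $m\ge n$, is a polynomial map with Jacobian matrix $J(x)$. The method of Lampariello and Sciandrone (Ref. 1) sets $x_{k+1}=x_k+\alpha_kd_k$ and uses two search directions. The usual one is the minimum-norm direction of Ben-Israel (Ref. 2),

$$d_k=-J(x_k)^\dagger r(x_k).\tag{1}$$

At least once in every $p$ iterations, this is replaced by the solution of

$$[J(x_k)^TJ(x_k)+D_k]d_k=-\nabla f(x_k),\tag{2}$$

with $D_k$ diagonal. The stepsize is found by backtracking from $\alpha=1$ until

$$f(x_k+\alpha d_k)\le\max_{0\le j\le\min(k,M)}f(x_{k-j})-\gamma\alpha^2\|d_k\|^\nu .\tag{3}$$

The reference value in (3) comes from Ref. 3. The exponent in Ref. 1 is $\nu=3$. It is preferred to $\nu=2$ because an exponent greater than two makes the unit stepsize acceptable near a nondegenerate zero of $r$.

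If the initial level set is compact and the matrices $D_k$ satisfy mild conditions, then $\{f(x_k)\}$ converges, $\|x_{k+1}-x_k\|\to0$, and all limit points are stationary (Ref. 1, Proposition 3.1). The limit set is therefore a compact connected set of stationary points. We ask whether it must be a single point when $r$ is polynomial.

Many results suggest a positive answer. By the Łojasiewicz inequality, bounded sequences satisfying suitable descent conditions converge for analytic and semialgebraic functions (Refs. 4–5). This theory has been extended to nonmonotone rules with a quadratic decrease term (Ref. 6) and with more general terms (Ref. 7). However, when the gradient is bounded by a multiple of the step, as it is for unit steps along (1) or (2), the condition that Ref. 7 imposes in this setting amounts to $\nu\le2$.

The negative results that we know do not settle the question. The spiraling gradient trajectory in Ref. 4 and the oscillating Newton trajectory in Ref. 8 use nonanalytic functions. Dai (Ref. 9) gave a polynomial example for the BFGS method, with unbounded level sets. The closest work is by Mascarenhas (Ref. 10), who made the Gauss-Newton method diverge with bounded level sets. His objective function has Lipschitz second derivatives and is obtained by Whitney extension, and his stepsizes tend to zero. In Refs. 9–10, the iterates approach a finite cycle of nonstationary points, a behavior that the theorem of Ref. 1 excludes.

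We show that the answer is negative, and that the iterates can reproduce the long-term behavior of any polynomial flow on a sphere. For $\nu=3$, this happens for an objective function that grows quadratically away from its global minimizers and satisfies the Łojasiewicz inequality with exponent $1/2$ near them. Without quadratic growth, it happens for every $\nu>2$, even if the Armijo condition is also imposed. The examples cover the undamped iteration (1) as well. The minimum-norm steps cause the failure: on the same problems and from the same points, using (2) at every iteration gives a convergent sequence.

The proofs use two known ideas. Newton's method for a scalar polynomial can be given attracting cycles by a suitable choice of the polynomial (see e.g. Ref. 11). Also, an approximate trajectory whose errors decay quickly enough is asymptotic to a true trajectory (Ref. 12). The forms that we need are proved below.

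Section 2 specifies the algorithms and constructs the problems. Section 3 proves the two main results. Section 4 identifies limit sets, treats the implementation of Ref. 1, and examines the sharpness of the exponents.

## 2. Algorithm Model and Polynomial Problems

We call an iteration *minimum-norm* or *regularized* according to whether it uses (1) or (2). Fix $\beta>0$ and $0<c_1\le c_2$. We assume throughout that the extreme eigenvalues of $D_k$ satisfy

$$c_1\min\{\beta,\|\nabla f(x_k)\|\}\le\lambda_m(D_k)\le\lambda_M(D_k)\le c_2\|\nabla f(x_k)\|.\tag{4}$$

This implies conditions (a) and (b) of Ref. 1. It holds, with $c_1=c_2=1$, for the choice implemented there,

$$D_k=\min\{\beta,\|\nabla f(x_k)\|\}I.\tag{5}$$

**Algorithm GN($\nu$)**

- *Data.* $x_0\in R^n$, $\gamma\in(0,1)$, integer $M\ge0$. Set $k=0$.
- *Step 1.* Stop if $\nabla f(x_k)=0$.
- *Step 2.* If $k=0$ or iteration $k-1$ was regularized, define $d_k$ by (1). Otherwise, choose between (1) and (2) by any criterion.
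- *Step 3.* If (3) holds for $\alpha=1$, take $\alpha_k=1$. Otherwise, obtain $\alpha_k$ by backtracking.
- *Step 4.* Set $x_{k+1}=x_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

Under (4), Algorithm NMGN of Ref. 1 with zero stopping tolerance is an instance of GN(3), for every period $p>1$ and every control criterion. The model also allows (2) never to be used.

Let $n\ge3$ and write $x=(u,y)\in R\times R^{n-1}$. Let $S$ and $\Sigma$ be the unit spheres of $R^n$ and $R^{n-1}$, so that $\{0\}\times\Sigma$ is the equator of $S$. We use the functions

$$w=\|x\|^2-1,\qquad v=y/\|y\|.$$

The residual vector will be

$$r(x)=\Lambda\,\big(w,\ \varphi(w),\ e(x)\big)\in R\times R\times R^{n-1}.\tag{6}$$

Its first two components govern the approach to $S$. The block $e$ contributes very little to $f$, but it determines the remaining $n-1$ components of the direction (1).

**Radial Data.** We make two choices of $\Lambda$ and $\varphi$. Each comes with a monomial $h=h(w)$, a sign $\mu$, and an exponent $q$.

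*Problem I.* Let $a=\min\{1,\sqrt{c_1}\}$ and $c=1/2+a^2/4$, and put

$$\Lambda=3/a,\quad \varphi=1+w^2/2+cw^3,\quad h=aw,\quad \mu=-1,\quad q=2.$$

*Problem II.* Given $\nu>2$, choose an even integer $b>2/(\nu-2)$. Let $\varphi$ be the Taylor polynomial of degree $b$ of $\sqrt{1-w^2}$ at zero, and put

$$\Lambda=1,\quad h=w^b,\quad \mu=1,\quad q=b+2.$$

In both cases, define

$$F(w)=[w^2+\varphi(w)^2-1]/2,\qquad \delta(w)=-F'(w)/[1+\varphi'(w)^2].$$

Thus $t=\delta$ minimizes $(w+t)^2+(\varphi+\varphi't)^2$.

In Problem I, the inequalities $\varphi^2\ge2\varphi-1$, $w\ge-1$, and $c\le3/4$ give $F\ge w^2/4$. Moreover,

$$F=w^2+cw^3+O(w^4),\qquad \delta=-2w-3cw^2+O(w^3).\tag{7}$$

In Problem II, the coefficient of $w^{2i}$ in $\sqrt{1-w^2}$ is negative for every $i\geq1$. Hence $\varphi>\sqrt{1-w^2}$ for $0<|w|\le1$, so that $F>0$ for all $w\ne0$. If $-A$ is the coefficient of $w^{b+2}$ in that series, then $A>0$ and

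$$F=Aw^{q}+O(w^{q+2}),\qquad \delta=-qAw^{b+1}+O(w^{b+3}).\tag{8}$$

Write $X\asymp Y$ when $X/Y$ lies between two positive constants. For both problems, as $w\to0$,

$$F\asymp|w|^q,\quad h=O(w),\quad \delta=O(h),\quad h^2=O(\delta),\quad h'\delta/h=\mu-1+O(h).\tag{9}$$

Set $c_0=a/4$ in Problem I and $c_0=q^2A/2$ in Problem II.

**Vector Field.** Let $V:R^{n-1}\to R^{n-1}$ be any polynomial map with $y^TV(y)=0$ on $\Sigma$. Let $\Phi_t$ be its flow on $\Sigma$ and $L$ its Lipschitz constant on $\Sigma$. Multiplying $V$ by a positive constant only changes the unit of time, so we may assume

$$\|V\|\le1/2\ \text{ on }\Sigma,\qquad L\le c_0/(4q).\tag{10}$$

**Remaining Residuals.** On the set $\mathcal N=\{-2,-1,1,2\}$, define

$$Z(1)=2\mu,\qquad Z(2)=\mu,\qquad Z(-1)=1,\qquad Z(-2)=2.$$

Note that $Z(j)\in\mathcal N$ and $Z(j)\ne j$. Let $\kappa=\mu[1+20(\mu-1)]$, which equals 39 in Problem I and 1 in Problem II. By Hermite interpolation, there are polynomials $P$ and $Q$, of degrees at most 11 and 7, such that for all $j\in\mathcal N$,

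$$P(j)=j-Z(j),\qquad P'(j)=\kappa,\qquad P''(j)=\frac{\kappa(\kappa-1)}{j-Z(j)},\tag{11}$$

$$Q(j)=0,\qquad Q'(j)=\frac{\mu\,\operatorname{sign}j}{Z(j)-j}.\tag{12}$$

The relaxed Newton map $T(z)=z-\kappa P(z)/P'(z)$ has derivative $1-\kappa+\kappa PP''/(P')^2$. Therefore (11) gives

$$T(j)=Z(j),\qquad T'(j)=0,\qquad j\in\mathcal N.\tag{13}$$

We complete (6) by setting

$$z=u/h,\qquad e(x)=h^{20}P(z)\,[\,y-hQ(z)V(y)\,].\tag{14}$$

The degree bounds show that $e$ is $h^3$ times a polynomial map of $x$. This also defines $e$ on $S$.

**Proposition 2.1.** In both problems, $r$ is polynomial, $f$ has compact level sets, and the set of global minimizers is $S$, with value $f^*=\Lambda^2/2$. As $w\to0$,

$$f-f^*=\Lambda^2F+O(h^6),\qquad \nabla f=2\Lambda^2F'x+O(h^5).\tag{15}$$

In Problem I, $f-f^*\ge\operatorname{dist}(x,S)^2$ on $R^n$, and $f-f^*\asymp\|\nabla f\|^2$ near $S$.

**Proof.** We have $f\ge\Lambda^2w^2/2$ and $f-f^*=\Lambda^2(F+\|e\|^2/2)$. These relations give the first assertions. Since $e=O(h^3)$ and its Jacobian $J_e$ is $O(h^2)$, we obtain (15). The last assertions follow from $F\ge w^2/4$, $\Lambda\ge3$, $|w|\ge\operatorname{dist}(x,S)$, (7), and (15). □

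The construction works as follows. By (13), minimum-norm steps keep $z$ close to $\mathcal N$. There $Q(z)$ is nearly zero, but its derivative along the step is not. The linearized model therefore predicts a change in $hQ(z)V(y)$ that does not occur, and compensates by moving $y$ by about $|h|V(y)$. These displacements have order $1/k$ and are all positive multiples of $V$, so they accumulate.

## 3. Nonconvergence Analysis

In the following lemmas, the symbols $O$ and $o$ refer to $w\to0$. They are uniform in the points considered and in the matrices satisfying (4), but may depend on the fixed data. A subscript $+$ denotes evaluation at $x_+=x+d$.

We have the exact identity

$$w_+=w+2x^Td+\|d\|^2.\tag{16}$$

Together with (7) and (8), it shows that

$$d=O(h),\quad 2x^Td=\delta(1+O(h))\quad\Longrightarrow\quad w_+/w=\mu+O(h),\quad h_+/h=\mu+O(h).\tag{17}$$

Minimum-norm steps will be taken in the open set

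$$\mathcal R=\{x:\ u>0,\ w\ne0,\ \operatorname{dist}(z,\mathcal N)<|w|^{1/2}\}.$$

For $x\in\mathcal R$ with $|w|$ small, let $j$ be the point of $\mathcal N$ nearest to $z$. Then $u\asymp|h|$, $y=v+O(w)$, and $\operatorname{sign}h=\operatorname{sign}j$. In particular, $j<0$ occurs only in Problem I.

**Lemma 3.1.** Let $x\in\mathcal R$, with $|w|$ sufficiently small. Then $J(x)$ has full column rank, and the direction (1) has the following properties:

(i) $2x^Td=\delta$ and $d=O(h)$;

(ii) $u_+>0$ and $z_+=Z(j)+O(w)$;

(iii) $v_+=\Phi_\tau(v)+O(hw)$, where $\tau=|h|(1+o(1))$ depends continuously on $x$;

(iv) in Problem I,

$$\|d\|^2/w^2=1+a^2\chi+a^2\|V(v)\|^2+o(1),$$

where $\chi=1$ if $w>0$ and $\chi=0$ if $w<0$.

**Proof.** Let a dot denote the derivative along $d=(d_u,d_y)$. Then

$$\|r+Jd\|^2=\Lambda^2\big[(w+\dot w)^2+(\varphi+\varphi'\dot w)^2+\|e+\dot e\|^2\big].\tag{18}$$

For $s\in\{0,1\}$, consider the linear system

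$$\dot w=s\delta,\qquad \dot e=-se.\tag{19}$$

Put $\psi=y-hQ(z)V(y)$. By (11), $P(z)$ and $P'(z)$ are bounded away from zero. Dividing by $h^{20}P(z)$, we can write the second equation of (19) as

$$\dot\psi=\theta\psi,\qquad \theta=-\big(s+20\dot h/h+P'\dot z/P\big).$$

We take $(d_y,\theta)$ as the unknowns and substitute

$$\dot h=sh'\delta,\qquad \dot z=-(P/P')(s+20\dot h/h+\theta),\qquad d_u=h\dot z+z\dot h.\tag{20}$$

With $V'$ the Jacobian of $V$, system (19) is then equivalent to

$$[I-hQV'(y)]d_y-\theta\psi=(\dot hQ+hQ'\dot z)V(y),\qquad 2y^Td_y+2ud_u=s\delta.\tag{21}$$

Collect the terms in $d_y$ and $\theta$ on the left. The coefficient matrix is

$$\begin{pmatrix}I&-v\\2v^T&0\end{pmatrix}+O(w),$$

which has a uniformly bounded inverse because $\|v\|=1$. The right-hand side vanishes for $s=0$ and is $O(h)$ for $s=1$, by (9).

The case $s=0$ shows that $Jd=0$ implies $d=0$. The solution for $s=1$ minimizes (18), so it is the direction (1). It satisfies $\theta=O(h)$ and $d_y=O(h)$, and (20) gives $d_u=O(h)$. This proves (i), and (17) applies.

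By (9), (20), and the definition of $\kappa$,

$$\dot z=\mu[T(z)-z]+O(h).\tag{22}$$

Since $(z-j)^2<|w|$, (13) gives $T(z)=Z(j)+O(w)$. Hence

$$u_+/h=z+\dot z+z\dot h/h=\mu T(z)+O(h)=\mu Z(j)+O(w).\tag{23}$$

The number $\mu Z(j)$ equals $3-j$ if $j>0$ and equals $j$ if $j<0$. It therefore has the sign of $h$, and (ii) follows from (17) and (23).

Set $\tau=\dot hQ(z)+hQ'(z)\dot z$, which is continuous in $x$. From (12) and (22),

$$\tau=h(\operatorname{sign}j+o(1))=|h|(1+o(1)).$$

The first equation of (21) yields

$$d_y=\theta y+\tau V(y)+O(h^2).\tag{24}$$

Consequently,

$$\frac{y_+}{(1+\theta)\|y\|}=v+\tau V(v)+O(hw).$$

This vector has norm $1+O(hw)$, because $v^TV(v)=0$. As $\Phi_\tau(v)=v+\tau V(v)+O(\tau^2)$, we obtain (iii).

In Problem I, (7), (24), and the second equation of (21) give $\theta=-w+O(w^2)$. Thus

$$\|d_y\|^2=w^2\big[1+a^2\|V(v)\|^2+o(1)\big].$$

By (23), $d_u/h=\mu Z(j)-j+o(1)$, so that $d_u^2=w^2[a^2\chi+o(1)]$. This proves (iv). □

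The regularized direction can be estimated in a full neighborhood of $S$.

**Lemma 3.2.** Let $|w|>0$ be sufficiently small, and let $d$ solve (2) with a matrix $D$ satisfying (4). In Problem I, assume that $D$ is a multiple of the identity. Then

$$d=(\mu-1)wx/2+O(hw),\qquad 2x^Td=\delta(1+O(h)).\tag{25}$$

In Problem I, for some $\vartheta\in[c_1,c_2]$,

$$2x^Td=\delta+2\vartheta w|w|+O(w^3).\tag{26}$$

In both problems, if $x\in\mathcal R$, then $u_+>0$, $z_+=\mu z+O(w)$, and $v_+=v+O(hw)$.

**Proof.** By (9) and (15), $\|\nabla f\|\asymp|\delta|$, and we may assume $\|\nabla f\|\le\beta$. Put $G=1+(\varphi')^2$ and

$$\lambda=\|x\|^2/(x^TD^{-1}x)=\vartheta\|\nabla f\|.$$

By (4), $\vartheta\in[c_1,c_2]$. We have $J^TJ=\Lambda^2(4Gxx^T+J_e^TJ_e)$. If $e$ is omitted, (2) becomes $(4\Lambda^2Gxx^T+D)d^\circ=-2\Lambda^2F'x$, whose solution is

$$d^\circ=\frac{\delta}{1+\lambda/(4\Lambda^2G\|x\|^2)}\;\frac{D^{-1}x}{2x^TD^{-1}x}.\tag{27}$$

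The condition number of $D$ is at most $c_2/c_1$, so $d^\circ=O(\delta)$. Subtracting the two systems gives

$$(J^TJ+D)(d-d^\circ)=-\Lambda^2J_e^T(e+J_ed^\circ)=O(h^5).$$

Since $\lambda_m(D)\asymp|\delta|$ and $h^2=O(\delta)$, it follows that $d-d^\circ=O(h^3)$. As $\lambda=O(h)$ and $h^3=O(\delta h)$, the second relation in (25) holds.

In Problem II, the first relation holds because $\delta=O(hw)$. In Problem I, it holds because the last factor of (27) is $x/(2\|x\|^2)$ and $\delta=-2w+O(w^2)$. In that problem, (15) also gives

$$\lambda/(4\Lambda^2G\|x\|^2)=\vartheta|w|+O(w^2),$$

which proves (26).

Finally, if $x\in\mathcal R$, then (25) gives $u_+=u+O(hw)$ and $v_+=v+O(hw)$. The remaining assertions follow from $u\asymp|h|$ and (17). □

We next show that the line search accepts both kinds of steps.

**Lemma 3.3.** There is a constant $C$ such that, for sufficiently small $|w|$, the directions of Lemmas 3.1 and 3.2 satisfy

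$$c_0|h|F\le F-F_+\le C|h|F.\tag{28}$$

In Problem I, they also satisfy $f(x)-f(x_+)\ge\|d\|^3$. In Problem II,

$$f(x)-f(x_+)\ge\|d\|^\nu,\qquad f(x)-f(x_+)=-(1+o(1))\nabla f(x)^Td.\tag{29}$$

**Proof.** Consider Problem I. Put $E=\|d\|^2/w^2$, and set $\vartheta=0$ for a minimum-norm step. By (7), (16), Lemma 3.1(i), and (26),

$$w_+=-w+(E-3c)w^2+2\vartheta w|w|+O(w^3).$$

Substituting into (7) and using $2c=1+a^2/2$, we find

$$F-F_+=(2E-2-a^2)w^3+4\vartheta|w|^3+O(w^4).$$

For a minimum-norm step, $E$ is given by Lemma 3.1(iv). For a regularized step, $E=1+o(1)$. Up to terms $o(1)$, we therefore have the following values.

| Step | $(F-F_+)/\lvert w\rvert^3$ | Lower bound |
|---|---|---|
| minimum-norm, $w>0$ | $a^2+2a^2\lVert V(v)\rVert^2$ | $a^2$ |
| minimum-norm, $w<0$ | $a^2-2a^2\lVert V(v)\rVert^2$ | $a^2/2$ |
| regularized | $4\vartheta-a^2\operatorname{sign}w$ | $3a^2$ |

The lower bounds use (10) and $a^2\le c_1$. This proves (28), since $c_0|h|F=(a^2/4+o(1))|w|^3$. Moreover, (15) and $E\le9/4+o(1)$ give

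$$f(x)-f(x_+)\ge(9/2-o(1))|w|^3,\qquad \|d\|^3\le(27/8+o(1))|w|^3.$$

This completes the proof for Problem I.

In Problem II, $\|d\|^2=O(w^{2b})=o(w^{b+1})$, because $b\ge2$. Hence (16) gives $w_+-w=-F'(w)(1+o(1))$. By the mean-value theorem,

$$F-F_+=F'(w)^2(1+o(1))=q^2A\,hF\,(1+o(1)),$$

which proves (28). By (15), both $f(x)-f(x_+)$ and $-\nabla f(x)^Td$ equal $q^2A^2w^{2b+2}(1+o(1))$. Finally, $\|d\|^\nu=O(|w|^{b\nu})$, and $b\nu>2b+2$ by the choice of $b$. This proves (29). □

We can now prove the result for the acceptance rule of Ref. 1.

**Proposition 3.1.** Let $n\ge3$, and let $V$ be any polynomial vector field tangent to $\Sigma$, scaled as in (10). Apply Algorithm GN(3) to Problem I, with matrices $D_k$ that are multiples of the identity and satisfy (4). There are a constant $C$ and an open set $U$, whose closure contains the equator, such that every run with $x_0\in U$ is infinite and has the following properties:

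(i) for all $k$, $J(x_k)$ has full column rank, $\alpha_k=1$, and $f(x_{k+1})\le f(x_k)-\|d_k\|^3$;

(ii) $\operatorname{dist}(x_k,S)\to0$, and there exist $\hat v\in\Sigma$ and times $0=t_0\le t_1\le\cdots$, with $t_k\to\infty$ and $t_{k+1}-t_k\to0$, such that

$$\|x_k-(0,\Phi_{t_k}(\hat v))\|\le C\operatorname{dist}(x_k,S),\qquad k\ge0;\tag{30}$$

(iii) the set of limit points of $\{x_k\}$ is $\{0\}\times\omega(\hat v)$, where $\omega(\hat v)$ is the set of limit points of $\Phi_t(\hat v)$ as $t\to\infty$;

(iv) as $k\to\infty$, $f(x_k)-f^*\asymp k^{-2}$ and $\|d_k\|\asymp k^{-1}$.

**Proof.** We write the proof of (i)–(iii) so that it also applies to Problem II. Subscripts denote evaluation at $x_k$, and $C$ denotes various constants independent of the run. Let

$$U=\{x\in\mathcal R:\ F(w)<\varepsilon\}.$$

Since $F$ vanishes only at zero and tends to infinity with $w$, the quantity $|w|$ is uniformly small on $U$ when $\varepsilon$ is small. For every sufficiently small $w_0>0$, the set $U$ contains the points

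$$\Big(h(w_0),\ \sqrt{1+w_0-h(w_0)^2}\;v_0\Big),\qquad v_0\in\Sigma,\tag{31}$$

at which $z=1$. Its closure therefore contains the equator.

We first show by induction that the run stays in $U$ if $\varepsilon$ is small. Suppose that $x_0,\dots,x_k\in U$. By (15), the gradients at these points are nonzero. By Lemma 3.3 and (17), the unit stepsize is accepted at each of them, $F$ decreases, and $|w|$ changes by a factor between $1/2$ and $2$. Lemmas 3.1 and 3.2 give $u_{k+1}>0$.

If iteration $k$ is minimum-norm, Lemma 3.1 gives

$$\operatorname{dist}(z_{k+1},\mathcal N)\le C|w_{k+1}|.$$

If it is regularized, then iteration $k-1$ was minimum-norm, so $\operatorname{dist}(z_k,\mathcal N)\le C|w_k|$. Since $\mu\mathcal N=\mathcal N$, Lemma 3.2 gives the displayed estimate with a larger constant. At most two steps contribute to this constant. For small $\varepsilon$ we have $C|w_{k+1}|<|w_{k+1}|^{1/2}$, and hence $x_{k+1}\in U$. This proves (i).

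Next, $|h|\asymp F^\sigma$, where $\sigma=1/2$ in Problem I and $\sigma=b/q$ in Problem II. By (28), $F_{k+1}^{-\sigma}-F_k^{-\sigma}\asymp1$. Thus, uniformly over all runs,

$$|h_k|\asymp F_k^\sigma\asymp(k+F_0^{-\sigma})^{-1}.\tag{32}$$

In particular, $\operatorname{dist}(x_k,S)\to0$.

Let $\tau_k$ be as in Lemma 3.1 at minimum-norm iterations, and put $\tau_k=0$ at regularized ones. Set $t_k=\sum_{i<k}\tau_i$. At least one of any two consecutive iterations is minimum-norm, so (32) gives $t_k\to\infty$ and $\tau_k\to0$. For both kinds of iterations,

$$\|v_{i+1}-\Phi_{\tau_i}(v_i)\|\le C|h_iw_i|.\tag{33}$$

Put $\rho_i=F_i^{1/(2q)}$, so that $|w_i|\asymp\rho_i^2$. By (28),

$$\tau_i\le2|h_i|\le(2/c_0)\log(F_i/F_{i+1})=(4q/c_0)\log(\rho_i/\rho_{i+1}).$$

It follows from (10) that, for $i\ge k$,

$$\exp[L(t_{i+1}-t_k)]\le\rho_k/\rho_{i+1}\le C\rho_k/\rho_i.\tag{34}$$

Relation (28) also gives $\rho_i-\rho_{i+1}\asymp|h_i|\rho_i$, and hence

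$$|h_iw_i|\le C\rho_i(\rho_i-\rho_{i+1}).\tag{35}$$

Define $\xi_i=\Phi_{-t_i}(v_i)$. By the Gronwall inequality, $\Phi_t$ has Lipschitz constant at most $\exp(L|t|)$ on $\Sigma$. Apply $\Phi_{t_k-t_{i+1}}$ to the two points in (33). Using (34) and (35), we obtain

$$\|\Phi_{t_k}(\xi_{i+1})-\Phi_{t_k}(\xi_i)\|\le C\rho_k(\rho_i-\rho_{i+1}),\qquad i\ge k.\tag{36}$$

With $k=0$, this shows that $\xi_i$ converges to some $\hat v\in\Sigma$, and that

$$\|\xi_i-\hat v\|\le C\rho_0\rho_i.\tag{37}$$

For general $k$, sum (36) over $i\ge k$. Since $\Phi_{t_k}(\xi_k)=v_k$, the result is

$$\|\Phi_{t_k}(\hat v)-v_k\|\le C\rho_k^2\le C|w_k|.$$

Now $x_k-(0,v_k)=O(w_k)$ and $|w_k|\asymp\operatorname{dist}(x_k,S)$, so (ii) follows.

Because $t_k\to\infty$, $t_{k+1}-t_k\to0$, and $V$ is bounded on $\Sigma$, the limit set of $\{\Phi_{t_k}(\hat v)\}$ is $\omega(\hat v)$. This proves (iii). In Problem I, Lemmas 3.1 and 3.2 give $\|d_k\|\asymp|w_k|$, so (iv) follows from (15) and (32). □

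Two natural remedies are to take an exponent between two and three, and to add the Armijo condition. The next result shows that even their combination does not ensure convergence on polynomial problems.

**Proposition 3.2.** Let $n$ and $V$ be as in Proposition 3.1, and let $\nu>2$ and $\eta\in(0,1)$. Apply Algorithm GN($\nu$) to Problem II, with any diagonal matrices satisfying (4). There are a constant $C$ and an open set $U$, whose closure contains the equator, such that every run with $x_0\in U$ is infinite and has properties (ii) and (iii) of Proposition 3.1. For all $k$, $J(x_k)$ has full column rank, $\alpha_k=1$, and

$$f(x_{k+1})\le f(x_k)-\max\{\|d_k\|^\nu,\ \eta|\nabla f(x_k)^Td_k|\}.$$

**Proof.** By (29), the displayed inequality holds for unit steps when $\varepsilon$ is small. For Problem II, Lemma 3.2 allows every diagonal matrix satisfying (4). The preceding proof therefore applies without further change. □

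In particular, Proposition 3.2 covers the classical Gauss-Newton method with monotone Armijo backtracking from the unit stepsize.

## 4. Limit Sets, Specific Implementations, and Sharpness

For rotation fields, the limit sets can be identified for all the algorithms considered.

**Proposition 4.1.** Under the assumptions of Proposition 3.1 or Proposition 3.2, the following statements hold.

(i) If $n=3$ and $V$ is a positive multiple of $(-y_2,y_1)$, then every run starting in $U$ has the whole equatorial circle as its limit set.

(ii) If $n=2\ell+1$ and $V$ rotates the $\ell$ coordinate planes of $R^{2\ell}=(R^2)^\ell$ with rationally independent speeds, then every run starting in a certain nonempty open set has an $\ell$-dimensional torus as its limit set.

**Proof.** In (i), $\omega(\hat v)=\Sigma$ for every $\hat v$. In (ii), take $x_0\in U$ close to a point of the equator whose $\ell$ planar components are all nonzero. By (30) with $k=0$, the same is true of the components of $\hat v$. Kronecker's theorem shows that $\omega(\hat v)$ is a product of $\ell$ circles. □

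The implementation tested in Ref. 1 uses (5). It regularizes after a rejected minimum-norm unit step, and after $p-1$ consecutive minimum-norm iterations. For this implementation, we can also prescribe the orbit.

**Proposition 4.2.** In Proposition 3.1 or Proposition 3.2, suppose that the directions are selected as in the implementation just described, or that (1) is always used. Then every $\hat v\in\Sigma$ occurs in (30) for some $x_0\in U$.

Consequently, for any bounded forward orbit of a polynomial vector field on $R^{n-2}$, one can choose $V$ and $x_0$ so that the limit set of $\{x_k\}$ is homeomorphic to the limit set of that orbit.

**Proof.** All unit steps are accepted, so the set of regularized iterations does not depend on $x_0\in U$. The matrix (5) is continuous in $x$, and $J$ has full rank on $U$. Hence each $x_k$, $t_k$, and $\xi_k$ depends continuously on $x_0$.

Fix a small $w_0>0$ and consider the starting points (31). By (32) and (37), $\xi_k\to\hat v$ uniformly in $v_0$. Therefore $v_0\mapsto\hat v$ is a continuous map of $\Sigma$ into itself. By (37) with $i=0$, we have $\|\hat v-v_0\|\le Cw_0<2$. Normalizing the segment from $v_0$ to $\hat v$ gives a homotopy between this map and the identity. The map thus has degree one and is surjective.

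For the last assertion, transfer the given field to $\Sigma\setminus\{(0,\dots,0,1)\}$ by inverse stereographic projection. The resulting components are polynomials in $y$ and $(1-y_{n-1})^{-1}$. Multiplication by a high power of $1-y_{n-1}$ gives a polynomial field $V$ tangent to $\Sigma$. The multiplier lies between positive constants on the closure of the transferred orbit, so it does not change the limit set. □

For example, with five variables and six residuals, one obtains a copy of the limit set of any orbit of the Lorenz system.

The nonconvergence disappears when the minimum-norm directions are removed. This is the case $p=1$, used for comparison in Ref. 1.

**Proposition 4.3.** In the setting of Proposition 3.1 or Proposition 3.2, modify the algorithm so that every iteration is regularized. Then, from every starting point sufficiently close to $S$, the iterates converge to a point of $S$.

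**Proof.** If $x_0\in S$, the algorithm stops. Otherwise, (25) and Lemma 3.3 apply at every iteration, since for regularized steps they do not require $x\in\mathcal R$. Hence all unit steps are accepted, and (32) and (35) hold. Thus $\|x_k\|\to1$ and $\sum_k|h_kw_k|<\infty$. By (25), consecutive vectors $x_k/\|x_k\|$ differ by $O(h_kw_k)$, so they converge. □

It remains to discuss the exponents. Write $s_k=\|x_{k+1}-x_k\|$. Any bounded run with unit steps that pass the monotone form of (3) satisfies

$$f(x_{k+1})\le f(x_k)-\gamma s_k^\nu,\qquad \|\nabla f(x_k)\|\le Cs_k.\tag{38}$$

The second inequality follows from (2), and from the normal equations in the case of (1). The following facts are standard consequences of the Łojasiewicz argument. We include them for comparison with the examples.

**Proposition 4.4.** Let $f$ be polynomial, and let $\{x_k\}$ be a bounded sequence satisfying (38). Put $\Delta_k=f(x_k)-\lim_if(x_i)$.

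(i) If $\nu=2$, then $\{x_k\}$ converges.

(ii) Suppose that $\Delta_k\le C\|\nabla f(x_k)\|^2$ for all $k$. If $2\le\nu<3$, then $\{x_k\}$ converges. If $\nu=3$, then $\Delta_k=O(k^{-2})$ and $\sum_{i<k}s_i=O(\log k)$.

**Proof.** By Theorem 3.2 of Ref. 4, a bounded sequence converges if $f$ is analytic, $f(x_k)-f(x_{k+1})\ge c'\|\nabla f(x_k)\|s_k$ for some $c'>0$, and $f(x_{k+1})=f(x_k)$ implies $s_k=0$. For $\nu=2$, both conditions on the sequence follow from (38). This proves (i).

For (ii), we may assume that all $\Delta_k$ are positive, since otherwise the sequence is eventually constant. We have $\Delta_k^{1/2}\le Cs_k$, and so

$$s_k\le C(\Delta_k-\Delta_{k+1})\Delta_k^{-(\nu-1)/2}\le C\int_{\Delta_{k+1}}^{\Delta_k}t^{-(\nu-1)/2}\,dt .$$

The right-hand side is summable if $\nu<3$. If $\nu=3$, then $\Delta_k^{3/2}\le C(\Delta_k-\Delta_{k+1})$. Hence $\Delta_{k+1}^{-1/2}-\Delta_k^{-1/2}$ is bounded below by a positive constant, and $\Delta_k=O(k^{-2})$. The Hölder inequality gives

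$$\sum_{i=k}^{2k-1}s_i\le k^{2/3}(\Delta_k/\gamma)^{1/3}\le C.$$

Summation over dyadic blocks completes the proof. □

Thus, among sequences satisfying (38), the range $\nu>2$ in Proposition 3.2 cannot be extended to $\nu=2$. Under the Łojasiewicz inequality with exponent $1/2$, the value $\nu=3$ chosen in Ref. 1 is the smallest that permits nonconvergence. At that value, Proposition 3.1(iv) attains both the slowest possible order of decrease of $f$ and the largest possible order of path length.

All the problems constructed here have a nonzero optimal residual and nonisolated minimizers, so they are consistent with the superlinear convergence theorem of Ref. 1. They do not address zero-residual limit points, or the rule with $\nu=2$ when the stepsizes are not bounded away from zero.
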